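# Nonholonomic Source Seeking at Positive Speed: The Exact Worst-Case Rate, With and Without Event Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a planar unicycle can locate a source when its turning rate is bounded and its speed is confined to a bounded interval of positive values. The setting is deterministic and noise-free, with the sensor at the vehicle's center, a static source in a known disk, and a $C^2$ field that has negative slope along every ray from the source. The supremum of the guaranteed exponential convergence rates of the source estimate is $\ln 2/(2T^\ast)$, where $T^\ast$ is the duration of the vehicle's shortest closed path. No causal law exceeds this half bit per loop, even with position and gradient measurements and on smooth concave fields. Every smaller rate is attained by an event-triggered law with two input values and a positive dwell time, using exact dead reckoning and two time derivatives of the scalar measurement. This covers constant-speed vehicles, which can only steer. If the vehicle can reverse, every exponential rate is attainable. At constant speed, passing within $\varepsilon$ of the source, locating it to a prescribed accuracy $\varepsilon$, and locating it with one law for all $\varepsilon$ take, asymptotically and in the worst case, $1$, $3/2$ and $2$ times $\log_2(1/\varepsilon)$ revolutions.

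**Index Terms:** event-triggered control, source seeking, extremum seeking, Dubins vehicle, performance limits.

## I. INTRODUCTION

When a controller reaches its actuators through a network, every update has a cost. Event-triggered (ET) control reduces this cost by holding the input until a measured condition calls for a new value [2]. Most ET designs emulate a given continuous-time law and are compared with that law. Such a comparison does not show how far they are from the best that any controller can do.

ET control has recently been combined with extremum seeking [3], [4] and with nonholonomic source seeking [1], in which a vehicle must find the peak of an unknown field from local measurements. Source seekers fall into two families. One tunes the forward velocity and moves back and forth [5]. The other keeps moving forward and tunes the steering [6]–[8], as an aircraft must.

Rodrigues, Oliveira and Krstić [1] give an ET version of the first family. Their probing motion is continuous, a correction is held between events, and convergence is local and practical on quadratic fields. They prefer this family because freezing the feedback in a Lie-bracket steering law removes the bracket that produces the gradient. This raises two questions. Does a vehicle that cannot reverse lose performance when its input is held between events? And what does it lose by not reversing?

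Existing rate results concern particular designs. Assignable rates have been obtained with a forward velocity of both signs [9], [10], and prescribed-time convergence with growing gains [11]. Residual motion under a nonnegative-speed constraint is analyzed in [12] for one class of Lie-bracket laws. A limit on gradient estimation from a single sensing circle appears in [13]. To our knowledge, the optimal convergence rate over all control laws has not been determined.

We answer both questions for a vehicle with speed in $[v_-,v_+]$ and turning rate at most $\Omega$, in $C^2$ fields that have negative slope along rays from a source in a known disk. For $v_->0$, the supremum of the worst-case exponential rates is

$$\lambda^\ast=\frac{\Omega\ln 2}{2\pi+4\arccos(1-v_-/v_+)}. \tag{1}$$

Theorem 1 shows that no law is faster. Theorem 3 attains every smaller rate with the entire input held between updates, so no continuous probing signal remains. The rate is still finite for $v_-=0$ (Theorem 2), and it is infinite for $v_-<0$. In terms of rate, therefore, the two families are separated by the ability to reverse, and both admit ET control. Theorem 4 gives the sharp constants for practical convergence at constant speed.

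Several ingredients have antecedents. Localization by cuts is due to Levin [14] and Newman [15], and building a hard function in response to the algorithm is the resisting-oracle method [16]. Lemma 2 adapts Schur's chord estimate [17] to variable speed. Nonholonomic seekers have used line searches [18], the time derivative of the measurement [19], and turn switching at the maximum of a loop [20]. The new difficulty is that a vehicle samples whole curves, and one weaving pass can cut a thin set many times. The lower bound has to control this effect, which also produces the constant $3/2$.

All results assume deterministic laws, a static source, a centered sensor, and exact kinematics and measurements.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. We write $e(\theta)=[\cos\theta,\sin\theta]^\top$ and $n(\theta)=[-\sin\theta,\cos\theta]^\top$. A *body* is a compact convex planar set with nonempty interior. The closed $r$-neighborhood of a set $K$ is $K^r$.

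## II. PROBLEM FORMULATION

### A. Vehicle Model

The position $p$ and heading $\theta$ obey

$$\dot p=v\,e(\theta),\qquad \dot\theta=\omega,\qquad v_-\le v\le v_+,\quad |\omega|\le\Omega, \tag{2}$$

with $v_+,\Omega>0$. Coordinates are attached to the initial pose, so $p(0)=0$ and $\theta(0)=0$. The pose is then computable from past inputs, without a position sensor. The case $v_-=v_+$ is the Dubins vehicle. Define

$$T^\ast:=\frac{\pi+2\arccos(1-v_-/v_+)}{\Omega}\ \ \text{if } v_->0,\qquad T^\ast:=0\ \ \text{if } v_-<0. \tag{3}$$

The proofs of Lemmas 2 and 6 identify $T^\ast$ as the infimum of the durations of closed paths.

### B. Signal Field

The sensor reads $F(t):=f(p(t))$. Let $\mathcal D$ be the closed disk of known radius $D>0$ about the origin.

**Assumption 1.** The field $f$ is $C^2$ on $\mathbb R^2$, and there is a source $p^\ast\in\mathcal D$ such that

$$\nabla f(p)^\top(p^\ast-p)>0\quad\text{for all } p\ne p^\ast. \tag{4}$$

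Let $\mathcal F$ be the class of these fields, and $\mathcal F_c$ its subclass of concave $C^\infty$ fields. Fields in $\mathcal F$ need not have convex superlevel sets, and no bound on their derivatives is known. Every concave $C^\infty$ function with a unique maximizer, located in $\mathcal D$, belongs to $\mathcal F_c$.

By (4), $f$ increases strictly along segments directed to $p^\ast$. Hence

$$b \text{ maximizes } f \text{ on a set }\Gamma\ \Longrightarrow\ \Gamma\cap[b,p^\ast]=\{b\}. \tag{5}$$

### C. Seekers and Convergence Rates

A vehicle with $v_->0$ cannot rest at the source, so convergence is measured on an estimate $\hat p(t)$.

**Definition 1 (Seeker).** A *seeker* assigns to each field a measurable input satisfying (2) and an estimate $\hat p(\cdot)$, subject to causality. That is, if a second field agrees with the first on a neighborhood of the path traced during $[0,t]$, both produce the same pose and estimate on $[0,t]$. A seeker has *dwell time* $\tau$ if its inputs are piecewise constant, with jumps at least $\tau$ apart.

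This includes every well-posed deterministic feedback law, with unlimited memory and even with position and gradient measurements. A rate $\lambda$ is *achievable* if some seeker and some constant $C$ satisfy

$$\|\hat p(t)-p^\ast\|\le C\exp(-\lambda t)\quad\text{for all } t\ge0,\ f\in\mathcal F. \tag{6}$$

Let $\lambda^\ast$ be the supremum of the achievable rates, and $\lambda^\ast(\tau)$ the supremum over seekers with dwell time $\tau$.

### D. Planar Convex Sets

The following facts are used in both the lower and the upper bounds.

**Lemma 1 (Area and diameter).** Let $K$ be a body of diameter $\ell$ and area $A$, and fix a chord of length $\ell$.

(a) A strip of thickness $\mu$ meets $K$ in area at most $\mu\ell$. In particular, $A\le\ell^2$.

(b) $K$ lies in a rectangle with one side of length $\ell$ parallel to the chord and the other of length $w\le 2A/\ell$.

(c) $K$ contains a disk of radius $A/(6\ell)$.

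(d) Let $K'$ be the intersection of $K$ with a half-plane whose boundary makes an angle at least $\gamma\in(0,\pi/2]$ with the chord. If $K'$ has diameter $\ell'$ and area $A'=qA$, with $q\in(1/2,1)$, then

$$\frac{\ell'}{\sqrt{A'}}\le\frac{\ell}{\sqrt A}+\frac{6}{\sin\gamma}.$$

*Proof.* Part (a) holds because no chord is longer than $\ell$.

On each side of the fixed chord, form a triangle with that chord as base and a farthest point of $K$ as apex. If their heights add up to $w$, then $\ell w/2\le A\le\ell w$, which gives (b). The larger triangle has area at least $A/4$ and perimeter at most $3\ell$. Its inscribed disk gives (c).

For (d), let $s\ge\sin\gamma$ be the sine of the angle. Let $W$ and $\nu W$ be the extents of $K$ and $K'$ normal to the cutting line. By (b), $W\le\ell s+w$. The set $K'$ contains the copy of $K$ scaled by $\nu$ about its deepest point in the half-plane, so $\nu^2\le q$. Also, $K'$ lies in a parallelogram with sides $\nu W/s$ and $w/s$. Since $w\le2\sqrt A$,

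$$\ell'\le\frac{\nu W+w}{s}\le\sqrt q\,\ell+\frac{4\sqrt A}{\sin\gamma}.$$

Divide by $\sqrt{qA}$ and use $4/\sqrt q<6$. ∎

## III. RATE LIMIT FOR CONTINUOUS-TIME LAWS

In Sections III-A to III-C we assume $v_->0$.

### A. Motion Near a Small Set

A vehicle crosses a small set almost in a straight line, and it needs almost a full loop to come back. Put $C_0:=13v_+\Omega/v_-^2$.

**Lemma 2 (No early return).** For each $T\in(0,T^\ast)$ there is $\ell_T>0$ with the following property. Let $\ell\le\ell_T$, $t\ge t'$ and $\|p(t)-p(t')\|\le3\ell$. If $t-t'\le T$, or if the input is constant on $(t',t)$, then

$$|n(\theta(t'))^\top(p(t)-p(t'))|\le C_0\ell^2. \tag{7}$$

*Proof.* We may assume $T>\pi/\Omega$. Suppose $s:=t-t'\le T$. At a time offset $u$ from the midpoint of $[t',t]$, the heading differs from the midpoint heading by at most $\Omega|u|\le\pi$. Projecting on the midpoint heading gives

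$$\|p(t)-p(t')\|\ge d(s):=\int_{-s/2}^{s/2}\min\{v_-\cos\Omega u,\ v_+\cos\Omega u\}\,du,$$

where

$$d(s)=\frac2\Omega\begin{cases}v_-\sin(\Omega s/2),&0\le\Omega s\le\pi,\\ v_--v_++v_+\sin(\Omega s/2),&\pi\le\Omega s\le2\pi.\end{cases}$$

The second branch decreases and vanishes at $T^\ast$. Take $\ell_T:=d(T)/4$. Then $d(s)\le3\ell$ forces $s<\pi/\Omega$. Hence $2v_-s/\pi\le3\ell$ and $s\le5\ell/v_-$. The left side of (7) is at most $v_+\Omega s^2/2\le C_0\ell^2$.

Under a constant input, the path is a line or a circle of curvature at most $\Omega/v_-$. The left side of (7) is then at most $\Omega(3\ell)^2/(2v_-)\le C_0\ell^2$. ∎

### B. Auxiliary Results

The hard field is built by repeatedly shrinking its flat top. A *plateau function* on a nonempty compact convex set $K$ is a concave $C^\infty$ function that vanishes on $K$ and, outside $K$, is negative with negative definite Hessian.

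**Lemma 3 (Shrinking a plateau).** Every such $K$ has a plateau function. Let $g$ be one, let $K'\subset K$ be nonempty, compact and convex, and let $r>0$ and $m\in\mathbb N$. Then $K'$ has a plateau function $g'\le g$ such that $g'=g$ outside $K^r$ and $\|g'-g\|_{C^m}\le2^{-m}$.

*Proof.* Choose $\chi\in C^\infty(\mathbb R)$ vanishing on $(-\infty,0]$, with $\chi''>0$ on $(0,\infty)$. Set

$$g_K(p):=-\int_0^{2\pi}\chi\Big(e(\varphi)^\top p-\max_{z\in K}e(\varphi)^\top z\Big)\,d\varphi .$$

For $p\in K$ the integrand vanishes. For $p\notin K$ the argument of $\chi$ is positive on an open arc of angles. Hence $g_K$ is a plateau function.

Let $\zeta\ge0$ be smooth, equal to one on $K^{r/2}$ and supported in $K^r$. Put $g':=g+\delta\zeta g_{K'}$ with $\delta>0$. This function vanishes on $K'$ and is negative elsewhere. Inside $K^{r/2}$ it is a sum of concave functions, with negative definite Hessian off $K'$. On the closure of $K^r\setminus K^{r/2}$, the Hessian of $g$ is uniformly negative definite. A small enough $\delta$ therefore gives all the claims. ∎

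Fix a seeker. A *stage* is a triple $(K,g,r)$, where $K\subset\mathcal D$ is a body, $g$ is a plateau function on $K$, $0<r\le\operatorname{diam}K$, and $0\notin K^r$. A field of $\mathcal F_c$ is *compatible* with the stage if its source lies in $K$ and it equals $g$ outside $K^{r/2}$. Two properties follow.

- By Lemma 3 with $K'$ a single point, every point of $K$ is the source of a compatible field.
- By causality, all compatible fields give the same pose and estimate up to and including the first time the vehicle is in $K^r$. This *entry time* may be infinite.

A *successor* is a stage $(K',g',r')$ with $K'\subset K$, $r'\le r$, $g'\le g$, and $g'=g$ outside $K^{r/2}$. Fields compatible with a successor are compatible with the original stage. Lemma 3 provides a successor on any body $K'\subset K$, and the next lemma holds for any choice of the plateau functions.

**Lemma 4 (Size of the unexplored set).** Let $T\in(0,T^\ast)$ and $q\in(1/3,1/2)$. Every stage has a chain of successors $(K_k,g_k,r_k)$, $k\ge0$, whose diameters $\ell_k$, areas $A_k$ and entry times $t_k$ satisfy:

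(a) $t_k\ge kT$, and $t_k\ge(k-1)\tau$ if the seeker has dwell time $\tau$;

(b) $A_k/\ell_k\ge cq^k$ and $\ell_k\ge cq^{2k/3}$, with $c>0$ independent of $k$ and of the seeker;

(c) $\limsup_{k\to\infty}\ell_kq^{-k/2}>0$.

*Proof.* Put $M:=4C_0/(1-2q)$. Let $K_0$ be a disk in the given body, of diameter $\ell_0\le\min\{\ell_T,1/(40M)\}$. We maintain the condition

$$A_k\ge M\ell_k^3, \tag{8}$$

which holds for $k=0$. It keeps the set too thick for the vehicle to weave across it.

*Step 1: removing the pass.* Remove from $K_k$ the strip

$$|n(\theta(t_k))^\top(p-p(t_k))|<2C_0\ell_k^2 .$$

If $t_k=\infty$, use any strip of this thickness. Let $K'$ be the remaining piece of larger area, with area $A'$ and diameter $\ell'\le\ell_k$. By Lemma 1(a) and (8),

$$A'\ge\tfrac12(A_k-4C_0\ell_k^3)\ge qA_k .$$

*Step 2: shortening.* If $A'\ge M\ell'^3$, set $K_{k+1}=K'$. Otherwise, by Lemma 1(b), $K'$ lies in an $\ell'\times2M\ell'^2$ rectangle. Cut this rectangle into two of length $\ell'/2$, and let $K_{k+1}$ be the part of $K'$ of larger area. Then

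$$A_{k+1}\ge A'/2,\qquad \ell_{k+1}\le\tfrac12\ell'(1+4M\ell')\le0.55\,\ell'. \tag{9}$$

Since $q>1/3>2(0.55)^3$, condition (8) is restored. In both cases choose $r_{k+1}<\min\{r_k,\ell_{k+1},C_0\ell_k^2\}$.

*Step 3: entry times.* The entry times are nondecreasing. If $t_{k+1}<\infty$, both $p(t_k)$ and $p(t_{k+1})$ lie in $K_k^{r_k}$, so they are at most $3\ell_k$ apart. The distance from $p(t_{k+1})$ to the axis of the removed strip exceeds $C_0\ell_k^2$. By Lemma 2, $t_{k+1}-t_k>T$ and the input is not constant on $(t_k,t_{k+1})$. This proves (a).

*Step 4: size estimates.* Let $j$ be the number of shortenings used to reach $K_k$. By (9), the product of all their factors $1+4M\ell'$ is at most $\exp(0.1/0.45)<2$. Therefore

$$A_k\ge A_0q^k2^{-j},\qquad \ell_k\le2\ell_02^{-j}, \tag{10}$$

which gives the first bound in (b).

At the last shortening, $\ell'\le4\ell_02^{-j}$. Hence $K_k$ lies in a strip of thickness $32M\ell_0^24^{-j}\le\ell_04^{-j}$. A strip of thickness $\ell_04^{-j}$ also suffices when $j=0$. Lemma 1(a) gives $\ell_k\ge4^jA_k/\ell_0$ and $\ell_k^2\ge A_k$. Multiplying,

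$$\ell_k^3\ge4^jA_k^2/\ell_0\ge A_0^2q^{2k}/\ell_0,$$

which completes (b).

If there are finitely many shortenings, (c) follows from $\ell_k^2\ge A_k$ and (10). Otherwise $M\ell_k^3>qA_k$ for infinitely many $k$. For those indices, (b) gives $\ell_k^2>cq^{k+1}/M$. ∎

### C. The Rate Limit

The next theorem exhibits a single slow field. The limit therefore holds even when the constant in (6) may depend on the field.

**Theorem 1.** Consider the vehicle (2) with $v_->0$. For every seeker there is a field $f\in\mathcal F_c$ such that

$$\limsup_{t\to\infty}\frac1t\ln\|\hat p(t)-p^\ast\|\ge-\frac{\ln2}{2T^\ast}. \tag{11}$$

If the seeker has dwell time $\tau$, then $T^\ast$ can be replaced by $\max\{T^\ast,\tau\}$.

*Proof.* Set $\tau=0$ if there is no dwell time, and let

$$\lambda_i:=\frac{\ln2}{2\max\{T^\ast,\tau\}}+\frac1i .$$

Starting from any stage, we proceed in rounds $i=1,2,\dots$

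In round $i$, choose $T$ and $q$ in Lemma 4 so that $\ln(1/q)<2\lambda_i\max\{T,\tau\}$. Apply the lemma to the current stage. By (a) and (c), there is $k$ such that $s_i:=(k-1)\max\{T,\tau\}$ satisfies

$$i\le s_i\le t_k,\qquad \ell_k/4\ge\exp(-\lambda_is_i).$$

All fields compatible with stage $k$ give the same estimate $\hat p(s_i)$. Some point of $K_k$ is at least $\ell_k/2$ away from it. Thus $K_k$ contains a disk of diameter at most $1/i$ whose points are all at least $\ell_k/4$ away from $\hat p(s_i)$. Stop the chain at stage $k$, pass to a successor on that disk, and begin the next round.

This produces one infinite chain. By Lemma 3, we may take its $m$th change of plateau function to have $C^m$ norm at most $2^{-m}$. The plateau functions then decrease to a concave $C^\infty$ function $f$. It vanishes at the unique common point $p^\ast$ of the bodies and is negative elsewhere. Hence $f\in\mathcal F_c$, and $f$ is compatible with every stage. It follows that $\|\hat p(s_i)-p^\ast\|\ge\exp(-\lambda_is_i)$ for all $i$. ∎

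### D. Nearly Quadratic Fields

The field just constructed is flat at its source. A finite limit, with a constant that is not sharp, persists for fields arbitrarily close to a quadratic and for vehicles that can stop.

**Theorem 2.** Let $v_-\ge0$, let $H=H^\top<0$, and let $0<\eta<\lambda_{\min}(-H)$. There are $c,\Lambda>0$, depending only on $H$, $\eta$ and $D$, with the following property. For every seeker and every $t\ge0$, some $f\in\mathcal F_c$ with $\sup_p\|\nabla^2f(p)-H\|\le\eta$ satisfies

$$\|\hat p(t)-p^\ast\|\ge c\exp(-\Lambda\Omega t).$$

*Proof.* Fix a smooth $\zeta$ equal to one for $\|x\|\le1/2$ and zero for $\|x\|\ge3/4$. Suppose $f_k$ satisfies the Hessian bound and, on the closed disk $B_k$ of center $a_k$ and radius $r_k$, is quadratic with Hessian $H$ and peak $a_k$. Start from a quadratic $f_0$ with $\|a_0\|=D/2$ and $r_0=D/4$. For $\|d\|=\beta r_k$, put

$$f_k^d(p):=f_k(p)-\zeta\Big(\frac{p-a_k}{r_k}\Big)(p-a_k)^\top Hd .$$

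The added term has Hessian norm at most $C_\zeta\|H\|\beta$, where $C_\zeta$ depends only on $\zeta$. Fix $\beta\in(0,1/4]$ so that this is at most $\eta$. Then $f_k^d$ satisfies the Hessian bound, and within $r_k/2$ of $a_k$ it is quadratic with peak $a_k+d$. By causality, all the $f_k^d$ give the same pose and estimate up to the first time $t_k$ at which the vehicle is in $B_k$.

Choose $d$ normal to the heading at $t_k$, so that $a_{k+1}:=a_k+d$ is at least $\beta r_k$ from the vehicle's tangent line. If $t_k=\infty$, any $d$ will do. Put $f_{k+1}:=f_k^d$ and $r_{k+1}:=\beta r_k/2$.

Since $v\ge0$, during the next $\beta/(4\Omega)$ time units the vehicle stays in the cone of half-angle $\beta/4$ about that line, with apex $p(t_k)$. While in $B_k$, it is thus less than $\beta r_k/2$ from the line, and it misses $B_{k+1}$. Hence $t_k\ge k\beta/(4\Omega)$ for all $k$.

For $k=\lceil4\Omega t/\beta\rceil$, the fields $f_k^{d}$ and $f_k^{-d}$ give the same $\hat p(t)$. One of them has error at least $\beta r_k=(\beta D/4)(\beta/2)^k$. Take $c=\beta^2D/8$ and $\Lambda=(4/\beta)\ln(2/\beta)$. ∎

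## IV. EVENT-TRIGGERED SOURCE SEEKING

We now assume $v_-\ne0$ and design a law that uses only the commands

$$u_1=(v_1,\omega_1):=(v_+,\Omega),\qquad u_2=(v_2,\omega_2):=\begin{cases}(v_-,\Omega),&v_-<v_+,\\ (v_+,\Omega/2),&v_-=v_+.\end{cases} \tag{12}$$

The first case is pure forward-velocity tuning, and the second is pure steering. The signed turning radii $R_i:=v_i/\omega_i$ are nonzero and distinct.

### A. Sensing and Maneuvering With a Held Input

Under a constant input with $v\neq0$,

$$\dot F=v\,e(\theta)^\top\nabla f,\qquad \frac{\ddot F}{v^2}=e(\theta)^\top\nabla^2f\,e(\theta)+\frac\omega v\,n(\theta)^\top\nabla f. \tag{13}$$

At an update, the jump of $\ddot F/v^2$ equals the jump of $\omega/v$ times $n(\theta)^\top\nabla f$. Any update that changes the curvature therefore reveals the lateral derivative of the field.

**Lemma 5 (Side of the source).** Let $f\in\mathcal F$. Consider forward motion under a constant input on $[t',t'']$, such that $e(\theta)^\top(p^\ast-p)$ is nonnegative at $t'$ and nonpositive at $t''$. Let $t$ be the first instant of $[t',t'']$ with $\dot F\le0$, or $t''$ if there is none. Let $\sigma\in\{\pm1\}$ be the sign of $n(\theta(t))^\top\nabla f(p(t))$, with $\sigma=1$ at zero. Then

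$$\sigma\,n(\theta(t))^\top(p^\ast-p(t))\ge0 .$$

*Proof.* At time $t$, either $\dot F=0$, or $t=t'$ and $\dot F<0$, or $t=t''$ and $\dot F>0$. In each case $(e^\top\nabla f)\,e^\top(p^\ast-p)\le0$. Unless $p(t)=p^\ast$, (4) then gives $(n^\top\nabla f)\,n^\top(p^\ast-p)>0$. ∎

To plan the motion, introduce the turning center $o:=p+R_1n(\theta)$. It is fixed under $u_1$, and $\dot o=\omega_2(R_2-R_1)e(\theta)$ under $u_2$. Holding $u_2$ while the heading goes from $m-\psi$ to $m+\psi$ thus displaces $o$ by

$$2(R_2-R_1)\sin\psi\;e(m). \tag{14}$$

**Lemma 6 (Return maneuver).** For each $T>T^\ast$ there are $h,\rho,\Theta>0$ and $\gamma\in(0,\pi/4]$ with the following property. From any pose $(b,\theta)$, every pose $(z,\varphi)$ with

$$\|z-b\|\le\rho,\qquad|\varphi-\theta-\Theta|\le\gamma$$

is reached in time at most $T-h$ by the sequence $u_2,u_1,u_2,u_1$. The first command is held for exactly $h$, and each of the others for at least $2h$.

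*Proof.* By invariance under rigid motions, take $(b,\theta)=(0,0)$.

*Step 1: a nominal loop.* Omit the first command and aim at $(0,\Theta)$. The center must move by $R_1(n(\Theta)-n(0))=-2R_1\sin(\Theta/2)e(\Theta/2)$. By (14), the sequence $u_1,u_2,u_1$ does this if

$$m=\frac\Theta2,\qquad\sin\psi=\frac{R_1\sin(\Theta/2)}{R_1-R_2},\qquad0<\psi<\min\Big\{\frac\pi2,\frac\Theta2\Big\}. \tag{15}$$

There are three cases.

- If $0<v_-<v_+$, then $\sin(\Omega T^\ast/2)=(R_1-R_2)/R_1$ and $\Omega T^\ast\in(\pi,2\pi)$. So (15) is solvable for $\Theta\in(\Omega T^\ast,2\pi)$, with duration $\Theta/\Omega$.
- If $v_-<0$, then $R_1-R_2>R_1$. So (15) is solvable for $\Theta\in(0,\pi)$, with duration $\Theta/\Omega$.
- If $v_-=v_+$, then $R_2=2R_1$. So $\psi=\Theta/2-\pi$ solves (15) for $\Theta\in(2\pi,3\pi)$, with duration $(2\Theta-2\pi)/\Omega$.

In each case the duration tends to $T^\ast$ as $\Theta\downarrow\Omega T^\ast$. Fix $\Theta$ so that it is less than $T$.

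*Step 2: perturbation.* Restore the first command. The remaining displacement of $o$ depends continuously on $(h,z,\varphi)$. Since $0<\psi<\pi/2$, the map from $(m,\psi)$ to (14) is a local diffeomorphism. Thus, for $(h,z,\varphi)$ near $(0,0,\Theta)$, there is a solution $(m,\psi)$ near the nominal one. The three holding times

$$\frac{m-\psi-\omega_2h}{\Omega},\qquad\frac{2\psi}{\omega_2},\qquad\frac{\varphi-m-\psi}{\Omega}$$

are then near their positive nominal values. Small enough $h$, $\rho$ and $\gamma$ give the claim. ∎

**Lemma 7 (Initialization).** For each $\ell_0>0$ there is a procedure that, for every $f\in\mathcal F$, ends under $u_1$ at a point $b$ with $\|b-p^\ast\|\le\ell_0/2$. It uses only $u_1$ and $u_2$, holds each command for at least $\pi/\Omega$, and lasts at most a time $T_0$ independent of $f$.

*Proof.* Consider the segments of length $\ell_0/2$ that start in $\mathcal D$. For each one, some circle of radius $R_1$ strictly separates its endpoints, and the same circle works for nearby segments. By compactness, a finite union $\Gamma$ of such circles meets all these segments.

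By (14), half a revolution under $u_2$ moves $o$ by $2|R_2-R_1|$. Any direction can be selected by first holding $u_1$ for between one and two revolutions. Every planar vector is a finite sum of vectors of this length. The vehicle can therefore traverse each circle of $\Gamma$ and then return to a maximizer $b$ of $f$ on $\Gamma$, in bounded time.

If $\|b-p^\ast\|>\ell_0/2$, the segment of length $\ell_0/2$ from $p^\ast$ toward $b$ meets $\Gamma$ at a point other than $b$. This contradicts (5). ∎

### B. Event-Triggering Mechanism

The controller stores a body containing the source and removes almost half of its area in each loop. Choose $T>T^\ast$ and $q\in(1/2,1)$, and take $h,\rho,\Theta,\gamma$ from Lemma 6. Choose $\ell_0\in(0,R_1]$ so small that

$$3\ell_0\le\rho,\qquad\arcsin\frac{\ell_0}{R_1}\le\Omega h,\qquad4\ell_0\sup_{\kappa\ge0}\Big(2+\frac{6\kappa}{\sin\gamma}\Big)^3q^{\kappa/2}\le\Big(q-\frac12\Big)R_1. \tag{16}$$

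**Definition 2 (Event-Triggered Law).** Run the initialization with $\hat p=0$, and let $t_0$ be its final time. Let $K_0$ be the disk of diameter $\ell_0$ centered at $p(t_0)$. Given $K_\kappa$, of diameter $\ell_\kappa$ and area $A_\kappa$, proceed as follows, breaking ties by a fixed rule.

1. *Aim.* Choose $\varphi_\kappa\in\{\theta(t_\kappa)+\Theta\pm\gamma\}$ so that lines of direction $e(\varphi_\kappa)$ make an angle at least $\gamma$ with a longest chord of $K_\kappa$. One of the two values qualifies. Choose $z_\kappa\in K_\kappa$ on the line of this direction that bisects the area. Set $\hat p=z_\kappa$ on $(t_\kappa,t_{\kappa+1}]$.

2. *Return.* At $t_\kappa$, start the maneuver of Lemma 6 toward $(z_\kappa,\varphi_\kappa)$. Let $s_\kappa$ be its planned arrival time, and put $\Delta_\kappa:=\Omega^{-1}\arcsin(\ell_\kappa/R_1)$.

3. *Trigger.* Hold the last command $u_1$ until
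$$t_{\kappa+1}:=\min\{t\ge s_\kappa-\Delta_\kappa:\ \dot F(t^-)\le0\ \text{ or }\ t=s_\kappa+\Delta_\kappa\}, \tag{17}$$
and then switch to $u_2$. Read the sign $\sigma_\kappa$ of Lemma 5 from the jump in (13).

4. *Cut.* Set
$$K_{\kappa+1}:=\{p\in K_\kappa:\ \sigma_\kappa n(\varphi_\kappa)^\top(p-z_\kappa)\ge-\mu_\kappa\}, \tag{18}$$
with $\mu_\kappa>0$ chosen so that $A_{\kappa+1}=qA_\kappa$.

Every maneuver begins with $u_2$ held for time $h$, whatever its target. The bit $\sigma_\kappa$ is therefore available before it affects the input, and the law is causal.

### C. Convergence Guarantees

**Theorem 3.** Consider the vehicle (2) with $v_-\ne0$ under Assumption 1. Let $\lambda>0$ satisfy $2\lambda T^\ast<\ln2$, and choose $T>T^\ast$ and $q\in(1/2,1)$ with $2\lambda T<\ln(1/q)$. The law of Definition 2 has the following properties.

(a) The solution exists for all $t\ge0$. The input takes two values, has dwell time $\min\{h,\pi/\Omega\}$, and is updated four times in each cycle $(t_\kappa,t_{\kappa+1}]$. Each cycle lasts at most $T$.

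(b) For a constant $C$ independent of $f$, and for all $t$ and $\kappa$,

$$\|\hat p(t)-p^\ast\|\le C\exp(-\lambda t),\qquad\|p(t_\kappa)-p^\ast\|\le C\exp(-\lambda t_\kappa).$$

Moreover, for any prescribed $\tau>0$, every rate below $\ln2/(8\tau+36\pi/\Omega)$ is achieved by a variant of the law with dwell time $\tau$.

*Proof.* **Part A (well-posedness and dwell time).** The bodies are nested, so $\ell_\kappa\le\ell_0$, and $\Delta_\kappa\le h$ by (16). Moreover,

$$\|p(t_{\kappa+1})-z_\kappa\|\le R_1\arcsin(\ell_\kappa/R_1)\le2\ell_\kappa. \tag{19}$$

Hence $\|z_{\kappa+1}-p(t_{\kappa+1})\|\le3\ell_0\le\rho$, and also $\|z_0-p(t_0)\|\le\rho$. Lemma 6 thus applies in every cycle. The trigger changes the last holding time by at most $h$. So every hold in a cycle lasts at least $h$, and the cycle lasts at most $T$. With Lemma 7, this proves (a).

**Part B (convergence).** *Step B1: size of the bodies.* We have $A_\kappa=q^\kappa A_0$ and $\ell_0/\sqrt{A_0}<2$. Lemma 1(d) gives

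$$\frac{\ell_\kappa}{\sqrt{A_\kappa}}\le2+\frac{6\kappa}{\sin\gamma},\qquad\sqrt{A_\kappa}\le\ell_0q^{\kappa/2}. \tag{20}$$

The strip between the bisecting line and the cut (18) meets $K_\kappa$ in area $(q-1/2)A_\kappa$. By Lemma 1(a), (20) and (16),

$$\mu_\kappa\ge\Big(q-\frac12\Big)\frac{A_\kappa}{\ell_\kappa}\ge\frac{4\ell_\kappa^2}{R_1}. \tag{21}$$

*Step B2: the source is retained.* Lemma 7 gives $p^\ast\in K_0$. Suppose $p^\ast\in K_\kappa$, so that $\|p^\ast-z_\kappa\|\le\ell_\kappa$. On the final arc, at heading $\theta=\varphi_\kappa+\alpha$, the position is $p=z_\kappa+R_1n(\varphi_\kappa)-R_1n(\theta)$. Consequently,

$$\begin{aligned}e(\theta)^\top(p^\ast-p)&=e(\theta)^\top(p^\ast-z_\kappa)-R_1\sin\alpha,\\ n(\theta)^\top(p^\ast-p)&=n(\theta)^\top(p^\ast-z_\kappa)+R_1(1-\cos\alpha).\end{aligned}$$

At the start and end of the triggering window, $R_1\sin\alpha$ equals $-\ell_\kappa$ and $\ell_\kappa$, respectively. The first identity therefore verifies the hypothesis of Lemma 5. Throughout the window $|\alpha|\le2\ell_\kappa/R_1$, so the second identity gives

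$$\big|n(\theta)^\top(p^\ast-p)-n(\varphi_\kappa)^\top(p^\ast-z_\kappa)\big|\le|\alpha|\ell_\kappa+\frac{R_1\alpha^2}{2}\le\frac{4\ell_\kappa^2}{R_1}.$$

By Lemma 5 and (21), $p^\ast\in K_{\kappa+1}$.

*Step B3: the rate.* For $t\in(t_\kappa,t_{\kappa+1}]$, the estimation error is at most $\ell_\kappa$, and $t\le T_0+(\kappa+1)T$. By (19), $\|p(t_{\kappa+1})-p^\ast\|\le3\ell_\kappa$. Since $q^{1/2}\exp(\lambda T)<1$, (20) proves (b). The initialization, during which the error is at most $D$, only affects $C$.

**Part C (prescribed dwell time).** A full revolution under either command restores the pose. Prolong each hold by the fewest full revolutions that make it last at least $\tau$. In the last hold of a cycle, insert them before the triggering window opens. Each hold grows by at most $\tau+4\pi/\Omega$, and Steps B1 and B2 are unchanged. A cycle now lasts at most $T+4\tau+16\pi/\Omega$. Let $T\downarrow T^\ast\le2\pi/\Omega$ and $q\downarrow1/2$. ∎

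**Corollary 1 (Optimal rates).** For the vehicle (2) and the class $\mathcal F$:

(a) If $v_->0$, then $\lambda^\ast=\lim_{\tau\downarrow0}\lambda^\ast(\tau)=\ln2/(2T^\ast)$, which is (1). For every $\tau>0$,

$$\frac{\ln2}{8\tau+36\pi/\Omega}\le\lambda^\ast(\tau)\le\frac{\ln2}{2\max\{T^\ast,\tau\}}. \tag{22}$$

(b) If $v_-=0$, then $\Omega\ln2/(2\pi)\le\lambda^\ast<\infty$.

(c) If $v_-<0$, then $\lambda^\ast=\infty$.

*Proof.* Parts (a) and (c) follow from Theorems 1 and 3. In (b), finiteness is Theorem 2. For the lower bound, apply (a) to the speed range $[v,v_+]$ and let $v\downarrow0$. ∎

**Remark 1 (Steering and dwell time).** The direction $n(\theta)$ is, up to sign, the Lie bracket of the driving and steering vector fields. By (13), a single update reads the derivative of $f$ in this direction. A constant-speed vehicle can thus converge with a prescribed dwell time, however large $\Omega$ is, at a rate that does not deteriorate as $\Omega$ grows. The obstruction described in [1] concerns the emulation of Lie-bracket laws and does not extend to steering in general.

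## V. PRESCRIBED ACCURACY AT CONSTANT SPEED

In practical convergence, the accuracy $\varepsilon$ is fixed before the controller is designed. Let $T_{\rm pass}(\varepsilon)$ be the infimum of the times $t$ for which some seeker guarantees $\min_{s\le t}\|p(s)-p^\ast\|\le\varepsilon$ for all $f\in\mathcal F$. Define $T_{\rm loc}(\varepsilon)$ in the same way, with the requirement $\|\hat p(t)-p^\ast\|\le\varepsilon$. The seeker may depend on $\varepsilon$, and no dwell time is imposed.

**Theorem 4.** Let $v_-=v_+$, so that $T^\ast=2\pi/\Omega$. As $\varepsilon\to0$,

$$T_{\rm pass}(\varepsilon)=(1+o(1))\,T^\ast\log_2\frac1\varepsilon,\qquad T_{\rm loc}(\varepsilon)=\Big(\frac32+o(1)\Big)T^\ast\log_2\frac1\varepsilon .$$

The same holds with $\mathcal F_c$ in place of $\mathcal F$.

*Proof.* **Part A (lower bounds).** Apply Lemma 4 from a fixed stage. By Lemma 1(c), $K_k$ contains a disk of radius $cq^k/6$. If this radius exceeds $\varepsilon$, take a compatible field with its source at the center. The vehicle does not come within $\varepsilon$ of it before time $t_k$, so $T_{\rm pass}(\varepsilon)\ge kT$.

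If $cq^{2k/3}>2\varepsilon$, two compatible fields have sources more than $2\varepsilon$ apart and the same estimate up to $t_k$. Hence $T_{\rm loc}(\varepsilon)\ge kT$.

In each case take the largest admissible $k$. Let $\varepsilon\to0$, and then $T\uparrow T^\ast$ and $q\uparrow1/2$.

**Part B (upper bounds).** Rescale so that $v=\Omega=1$, and fix $\eta\in(0,1/2)$. By Lemma 7, a time independent of $\varepsilon$ suffices to enclose $p^\ast$ in a square of side $\eta$. Any two poses in a bounded region are joined in bounded time by a left turn, a straight segment and a left turn. Transfers between the phases below therefore take bounded time.

*Step B1: halving a rectangle.* Suppose $p^\ast$ lies in a rectangle with sides at most $\eta$. Fly along a midline, starting a distance $\eta$ before the rectangle. Apply Lemma 5 to the part inside the rectangle, and switch from $\omega=0$ to $\omega=1$ at the resulting instant. By (13), this identifies a half of the rectangle that contains $p^\ast$.

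A full turn, interrupted at the appropriate heading by a straight segment, translates the vehicle by any chosen vector. The start of the next parallel pass is at most $3\eta$ away. One halving thus takes at most $2\pi+5\eta$.

*Step B2: horizontal passes.* After $\lceil\log_2(1/\varepsilon)\rceil$ horizontal passes, the height is at most $\varepsilon/2$. One more flight along the whole midline passes within $\varepsilon$ of the source. This proves the upper bound on $T_{\rm pass}$, since $\eta$ is arbitrary.

*Step B3: one weaving pass.* Let the midline be $y=0$, and put $\alpha:=\arccos(1-\varepsilon)$. Fly over the horizontal range of the rectangle along a curve $\Gamma$ of alternating unit arcs, crossing $y=0$ at headings $\pm\alpha$. This curve is a graph with crests at $y=\varepsilon$, troughs at $y=-\varepsilon$, and period $4\sin\alpha<6\sqrt\varepsilon$. For small $\varepsilon$ its length is at most $2\eta$.

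Let $b$ maximize $f$ on $\Gamma$. The segment $[b,p^\ast]$ lies in the strip $|y|\le\varepsilon$. If its horizontal extent exceeded $6\sqrt\varepsilon$, then a part of it not containing $b$ would span a crest and a trough. That part would meet $\Gamma$, contrary to (5). The horizontal side of the rectangle can therefore be reduced to at most $12\sqrt\varepsilon$.

*Step B4: vertical passes.* After $\lceil\log_2(24/\sqrt\varepsilon)\rceil$ vertical passes, both sides are at most $\varepsilon/2$. The center is then within $\varepsilon$ of $p^\ast$. The total time is at most

$$\tfrac32(2\pi+5\eta)\log_2(1/\varepsilon)+C_\eta,$$

with $C_\eta$ independent of $\varepsilon$ and $f$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

**Remark 2 (Cost of exact convergence).** Suppose one seeker must have error at most $\varepsilon$ at all times $t\ge aT^\ast\log_2(1/\varepsilon)$, for every small $\varepsilon$. By Theorems 1 and 3, the infimum of the admissible $a$ is $2$. At constant speed, not knowing the accuracy in advance thus costs an asymptotic factor of exactly $4/3$.

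## VI. NUMERICAL ILLUSTRATION

The table evaluates (1) and (3). It shows that no positive speed range improves the optimal rate by more than a factor of two.

| $v_-/v_+$ | $\Omega T^\ast$ | $\lambda^\ast/\Omega$ |
|---|---|---|
| $1$ | $2\pi$ | $0.0552$ |
| $1/2$ | $5\pi/3$ | $0.0662$ |
| $\downarrow0$ | $\pi$ | $0.1103$ |

A constant-speed aircraft limited to $3^\circ$ per second has $T^\ast=120$ s. Asymptotically, and in the worst case, each further decimal digit costs $6.6$ minutes for the passing distance, $10.0$ minutes for an estimate of prescribed accuracy, and $13.3$ minutes for a convergent estimate. These figures do not depend on the airspeed.

## VII. CONCLUSION

For deterministic, noise-free source seeking by a unicycle with positive speed and a centered sensor, the optimal worst-case convergence rate is half a bit per shortest loop. No continuous-time law exceeds it, and a two-valued event-triggered law attains every smaller rate with a positive dwell time. A finite limit persists when the vehicle can stop, and it disappears when the vehicle can reverse.

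The limits in Theorems 1 and 2 apply to any deterministic design. The matching law is idealized: it differentiates the measurement, relies on exact kinematics, and has an initialization whose duration was not optimized. The exact rate at $v_-=0$ and the gap in (22) remain open, as do the optimal rates with measurement noise, randomized probing, or an offset sensor.
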